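# Branching schemes of nearly optimal size for modeling with piecewise-linear functions

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper we determine, up to logarithmic factors, how large an independent branching scheme for a piecewise-linear (PWL) function of $d\ge3$ variables has to be. Dobrovoczki and Kis proved that the conflict hypergraph of a polyhedral partition in $\mathbb R^d$ has rank at most $d+1$, or equivalently, that a $(d+1)$-way scheme exists. We show that a partition into $m$ cells, each with a bounded number of vertices, has such a scheme of depth $O(m^{1-1/(d-1)}\log^2m)$. The scheme is found in expected polynomial time, and it gives an ideal mixed-integer linear programming (MILP) formulation without auxiliary continuous variables. The exponent is optimal for every $d\geq 3$, even for simplicial partitions of a cube. If the number of alternatives per level is unrestricted, the optimal exponent for the total size is $1-1/\lceil d/2\rceil$.

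## 1 Introduction

We study the modeling of a continuous PWL function $\hat f\colon\Omega\to\mathbb R$ in a mixed-integer linear program, where $\Omega\subset\mathbb R^d$ is bounded and $d\ge3$. Suppose $\hat f$ is affine on each cell of a polyhedral partition $\{P_1,\dots,P_m\}$ of $\Omega$. Put $S_i=\operatorname{vert}(P_i)$, $\mathcal S=\{S_1,\dots,S_m\}$ and $V=\bigcup_iS_i$. Let $\Delta^V$ be the standard simplex in $\mathbb R^V$, and $Q(S)$ its face consisting of the vectors supported on $S$. The graph of $\hat f$ is the set of points $\sum_v\lambda_v(v,\hat f(v))$ with

$$\lambda\in\bigcup_{i=1}^mQ(S_i).\tag{1}$$

Independent branching schemes (Vielma and Nemhauser 2011, Huchette and Vielma 2019) express (1) without further continuous variables. We describe them by the sets of variables that the alternatives fix to zero.

**Definition 1.** A *level* is a tuple $(A_1,\dots,A_k)$ of subsets of $V$, called *parts*, such that no member of $\mathcal S$ meets every part. The level *excludes* a set $C\subseteq V$ if $C$ meets every part. A *branching scheme* is a list of levels such that every set contained in no member of $\mathcal S$ is excluded by one of them. Its *depth* is the number of levels and its *size* is the total number of parts. It is *$k$-way* if every level has at most $k$ parts.

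For a scheme with parts $A_j^\ell$, the set in (1) equals $\bigcap_\ell\bigcup_jQ(V\setminus A^\ell_j)$. Hence it has the MILP formulation

$$\lambda\in\Delta^V,\qquad\sum_{v\in A_j^\ell}\lambda_v\le1-z^\ell_j\quad\forall \ell,j,\qquad\sum_jz_j^\ell=1\quad\forall\ell,\qquad z\text{ binary}.\tag{2}$$

A $k$-way scheme exists exactly when the conflict hypergraph of $\mathcal S$ has rank at most $k$ (Huchette and Vielma 2019, Theorem 1). Dobrovoczki and Kis (2025, Theorem 4) proved that this rank is at most $d+1$. Their theorem settles the existence of a $(d+1)$-way scheme, but the only depth bound it provides is $O(|V|^{d+1})$. They point out the lack of general methods for computing schemes with three or more alternatives, and propose the *generalized independent branching* (GIB) formulation instead. That formulation need not be ideal, and it can require $m$ binary variables (Example 1).

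Our main results are as follows. The dimension $d\ge 3$ and a bound $s$ on the number of vertices of a cell are fixed; for simplicial partitions $s=d+1$.

i) Every polyhedral partition has a $(d+1)$-way scheme of depth $O(m^{1-1/(d-1)}\log^2m)$ (Theorem 1). This strengthens the theorem of Dobrovoczki and Kis. The resulting formulation is ideal, and it has a sublinear number of binary variables and general constraints (Corollary 1).

ii) There are simplicial partitions of the cube on which every $k$-way scheme has depth $\Omega(m^{1-1/(d-1)})$, for every fixed $k$ (Theorem 2).

iii) With an unrestricted number of parts per level, size $O(m^{1-1/\lceil d/2\rceil}\log^2m)$ always suffices, and size $\Omega(m^{1-1/\lceil d/2\rceil})$ can be necessary (Theorem 3).

We end this section with terminology. A *polyhedral partition* consists of $d$-polytopes, called *cells*, any two of which meet in a common face, possibly empty. A set is *feasible* for a set system $\mathcal F$ if some member of $\mathcal F$ contains it, and *infeasible* otherwise. Its *degree* $\deg_{\mathcal F}$ is the number of such members, counted with multiplicity; we omit the subscript if $\mathcal F=\mathcal S$. The edges of the *conflict hypergraph* are the minimal infeasible sets, and its *rank* is their largest size.

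Levels are defined for any set system as in Definition 1. A level is *disjoint* if its parts are pairwise disjoint. A graph is *$\delta$-degenerate* if its vertices can be ordered so that each has at most $\delta$ earlier neighbors. A formulation is *ideal* if $z$ is integral at every vertex of its linear relaxation. We write $[n]=\{1,\dots,n\}$ and assume $m\ge2$. Implied constants depend only on $d$ and $s$.

## 2 Review of related literature

### 2.1 MILP formulations for PWL functions

The standard formulations are compared by Vielma, Ahmed and Nemhauser (2010). The disaggregated logarithmic model is ideal and has $\lceil\log_2m\rceil$ binary variables, but it needs a continuous variable for every vertex of every cell. The convex combination model avoids these variables, at the price of $m$ binary variables and a weaker relaxation.

Schemes of logarithmic depth are known for structured partitions such as planar grid triangulations (Vielma and Nemhauser 2011, Huchette and Vielma 2019). Lyu, Hicks and Huchette (2024) obtain depth at most $m-1$ when $\mathcal S$ admits a junction tree. The GIB formulation applies to every simplicial partition. It combines a biclique cover of the pairwise conflicts with a coloring of the cells in which no color class spans a minimal infeasible set of size at least three. We know of no earlier sublinear depth bound for arbitrary simplicial partitions in dimension $d\ge3$.

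### 2.2 Biclique covers and their hypergraph analogues

A level with two parts is a biclique of conflicting pairs. Random sampling was used to cover complements of sparse graphs by Alon (1986) and Jukna (2009). Related clique covers of hypergraphs are studied by Rödl and Sales (2022).

We borrow several other ideas. Proposition 3 is a random separation argument in the style of Cai, Chan and Chan (2006). Passing to the link of a maximal set of large degree is familiar from work on sunflowers (Alweiss et al. 2021). Proposition 7 uses the sampling method of Clarkson and Shor (1989). Fooling sets and linear hashing are standard in communication complexity (Kushilevitz and Nisan 1997).

### 2.3 Triangulations

Our reference for triangulations is De Loera, Rambau and Santos (2010). Joins of paths, which appear in both of our lower bounds, were used by Nevo, Santos and Wilson (2016) to construct many triangulated spheres.

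The upper bound of Theorem 3 relies on the Grünbaum–Kalai–Sarkaria inequality, proved by Adiprasito (2018). It states that if a $q$-dimensional simplicial complex embeds piecewise linearly in $\mathbb R^{2q}$, then

$$f_q\le(q+2)f_{q-1},\tag{3}$$

where $f_j$ is the number of its $j$-dimensional faces. Theorems 1 and 2 do not depend on (3).

## 3 The procedure for computing a branching scheme

Our procedure draws levels independently from one probability distribution. We measure the quality of the distribution as follows.

**Definition 2.** A collection of infeasible sets has *cost at most $W$* if there is a random level that excludes each of them with probability at least $1/W$.

Costs are subadditive. Given collections of costs at most $W_1,\dots,W_N$, use the $i$th distribution with probability proportional to $W_i$. This shows that their union has cost at most $\sum_iW_i$.

**Proposition 1.** *If the minimal infeasible sets of $\mathcal S$ have cost at most $W$, then $\lceil W\ln(2(sm)^{d+1})\rceil$ independent draws form a branching scheme with probability at least $1/2$.*

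*Proof.* By the rank bound, there are at most $(sm)^{d+1}$ minimal infeasible sets. Each survives $N$ draws with probability at most $e^{-N/W}$. A level that excludes a set also excludes its supersets. ∎

The procedure lists the minimal infeasible sets, makes these draws, and repeats if some listed set is not excluded. All distributions below can be sampled in expected polynomial time, so the whole procedure runs in expected polynomial time. It remains to bound the cost.

## 4 Branching schemes with $d+1$ alternatives

In this section we prove our main upper bound. The proofs of Propositions 2, 4 and 5 are in Section A.

### 4.1 Properties of polyhedral partitions

The following facts are all the geometry that we need. Part ii) contains the rank bound of Dobrovoczki and Kis.

**Proposition 2.**

i) *If $X$ is feasible and a cell $P$ contains a point of $\operatorname{relint}\operatorname{conv}X$, then $X\subseteq\operatorname{vert}(P)$.*

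ii) *Every minimal infeasible set is affinely independent.*

iii) *Every affinely independent set of $d$ vertices has degree at most $2$.*

iv) *Let $\sigma$ be a feasible, affinely independent set of $d-2$ vertices. Join $u,v\in V\setminus\sigma$ if $\sigma\cup\{u,v\}$ is feasible. The resulting graph is $O(1)$-degenerate.*

### 4.2 Resolving conflicts in sparse set systems

Let $\mathcal F$ be a system of sets of size at most $s$ on a finite ground set. Repeated members and uncovered vertices are allowed. Throughout Section 4, the levels used to exclude $r$-sets are disjoint and have $r$ parts.

**Proposition 3.** *If the graph of feasible pairs of $\mathcal F$ is $\delta$-degenerate, then the infeasible $r$-sets have cost at most $(r+1)^{r(\delta+1)}$.*

*Proof.* Fix a degeneracy order, and color the vertices uniformly and independently with $0,1,\dots,r$. For every feasible $r$-set with colors $1,\dots,r$, discard its last vertex. The remaining vertices of colors $1,\dots,r$ form the parts of a level.

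Let $C$ be an infeasible $r$-set. With probability at least $(r+1)^{-r(\delta+1)}$, it receives the colors $1,\dots,r$ and all earlier neighbors of its vertices outside $C$ receive color $0$. A feasible set responsible for discarding a vertex of $C$ would then equal $C$, which is impossible. Hence $C$ is excluded. ∎

**Proposition 4.** *Let $D\ge2$. Among the infeasible sets whose vertices all have degree at most $D$, the following collections have cost $O(D\log D)$:*

i) *the triples;*

ii) *the quadruples in which every triple has degree at most $2$.*

Sampling two parts independently can cost $D^2$ here, because each may need density $1/D$. The proof avoids this loss by sampling a pair of largest degree as a single unit.

### 4.3 Reduction to sparse set systems

**Theorem 1.** *Let $d\ge3$. Every polyhedral partition in $\mathbb R^d$ with $m$ cells, each with at most $s$ vertices, has a $(d+1)$-way branching scheme with disjoint levels and depth*

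$$O\big(m^{1-1/(d-1)}\log^2m\big).$$

*Such a scheme can be computed in expected polynomial time.*

*Proof.* Fix $r\in\{2,\dots,d+1\}$, and put $\rho=\min\{r,d-1\}$ and $t=m^{1/\rho}$. By Proposition 1, it suffices to show that the minimal infeasible $r$-sets have cost $O(t^{\rho-1}\log m)$.

Call $\sigma\subseteq V$ *heavy* if $|\sigma|\le\rho-1$ and $\deg(\sigma)\ge t^{\rho-|\sigma|}$. The empty set is heavy, and by double counting there are at most $\binom sjt^j$ heavy $j$-sets. Assign each minimal infeasible $r$-set $C$ to an inclusion-maximal heavy subset $\sigma$ of $C$. Then

$$\deg(X)<t^{\rho-|X|}\qquad\text{whenever }\sigma\subsetneq X\subseteq C\text{ and }|X|\le\rho-1.\tag{4}$$

Fix a heavy set $\sigma$ of size $j$. By subadditivity, it is enough to prove that the sets assigned to $\sigma$ have cost $O(t^{\rho-1-j}\log m)$.

Let $\theta=2^{-d-4}/s$ and $p=\theta/t$. The integer $h\in\{0,\dots,d\}$ will be chosen below. Independently for each vertex outside $\sigma$, assign color $i$ with probability $p$ for each $i\in[h]$, and no color otherwise. Let $A_1,\dots,A_h$ be the color classes, and $U$ the set of uncolored vertices outside $\sigma$.

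Let $\mathcal F$ consist of the sets $S\cap U$, where $S\in\mathcal S$ contains $\sigma$ and meets every $A_i$. A disjoint level for $\mathcal F$ on the ground set $U$ becomes a disjoint level for $\mathcal S$ when we append $A_1,\dots,A_h$ and the singletons of $\sigma$.

Let $C$ be assigned to $\sigma$, and write it as a disjoint union $\sigma\cup\{c_1,\dots,c_h\}\cup R$. In all cases we will have $|R|\le4$. Let $E$ be the event that $c_i\in A_i$ for all $i$ and $R\subseteq U$. Then $\Pr(E)\ge p^h/2$. If $E$ occurs and a level for $\mathcal F$ excludes $R$, then its extension excludes $C$.

For $I\subseteq[h]$ put $c_I=\{c_i:i\in I\}$. We say that $S$, and the member of $\mathcal F$ arising from it, have *type* $I$ if $S\cap c_{[h]}=c_I$. For $S$ of type $I$ to contribute to $\mathcal F$, each color outside $I$ must occur on $S\setminus C$. So, conditional on $E$, the expected number of members of $\mathcal F$ of type $I$ that contain a given $X\subseteq R$ is at most

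$$\deg(\sigma\cup X\cup c_I)\,(s\theta/t)^{h-|I|}.\tag{5}$$

*Case 1: $r\le d-1$.* Take $h=r-1-j$, so that $R=\{v\}$. Apply (5) with $X=R$. The term for $I=[h]$ is zero because $C$ is infeasible. For any other $I$, the degree in (5) is less than $t^{h-|I|}$ by (4). The sum over $I$ is therefore at most $2^hs\theta\le1/2$.

With conditional probability at least $1/2$ we thus have $\deg_{\mathcal F}(v)=0$. The vertices of degree zero form a one-part level for $\mathcal F$, which then excludes $R$. The cost is $O(t^h)=O(t^{\rho-1-j})$.

*Case 2: $r\in\{d,d+1\}$ and $j=d-2$.* Take $h=0$. The set $R=C\setminus\sigma$ is infeasible for $\mathcal F$. By Proposition 2 ii) and iv) and Proposition 3, the cost is $O(1)$, as required.

*Case 3: $r\in\{d,d+1\}$ and $j\le d-3$.* Take $h=d-3-j$, so that $|R|=3$ if $r=d$, and $|R|=4$ if $r=d+1$. Put $D=2^{d+4}t$.

First let $X$ be a single vertex of $R$. The set in (5) has at most $d-2$ elements, so by (4) its degree is less than $t^{h+1-|I|}$. The conditional expectation of $\deg_{\mathcal F}(X)$ is therefore at most $2^ht$. By Markov's inequality, all vertices of $R$ have degree at most $D$ in $\mathcal F$ with conditional probability at least $3/4$.

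Next let $X$ be a triple in $R$, and let $I\ne[h]$. The set in (5) has $d-(h-|I|)$ elements. If $h-|I|\ge2$, its degree is less than $t^{h-|I|-1}$ by (4). If $h-|I|=1$, we remove one vertex of $X$ and apply (4), which shows that its degree is less than $t$. In both cases (5) is at most $s\theta$. Since $4\cdot2^hs\theta\le1/4$, with conditional probability at least $3/4$ every member of $\mathcal F$ containing three vertices of $R$ has type $[h]$.

When this happens, $R$ is infeasible for $\mathcal F$, because $C$ is infeasible for $\mathcal S$. Moreover, each triple of $R$ has degree at most $2$ in $\mathcal F$, by Proposition 2 ii) and iii). Hence Proposition 4 applies to $R$ with conditional probability at least $1/2$. The cost is $O(t^hD\log D)=O(t^{d-2-j}\log m)$, as required. ∎

### 4.4 Constructing the MILP formulation

**Proposition 5.** *If all levels are disjoint, then formulation (2) is ideal.*

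**Corollary 1.** *Under the assumptions of Theorem 1, constraint (1) has an ideal formulation whose only continuous variables are $\lambda$, with $O(m^{1-1/(d-1)}\log^2m)$ binary variables and constraints other than variable bounds.*

The next example compares this with the GIB formulation on the same partition. The optional edge-splitting step of Dobrovoczki and Kis changes the partition and adds continuous variables.

**Example 1.** The tetrahedra $\{i,i+1,j,j+1\}$ with $1\le i\le j-2\le n-3$ triangulate the convex hull of the points $(i,i^2,i^3)$, $i\in[n]$. Take a cone over this triangulation $d-3$ times. Every pair of vertices is then feasible, so any two simplices together span a minimal infeasible set of size at least three. The GIB formulation therefore needs $m$ colors and $m$ binary variables. For $d=3$, Corollary 1 needs only $O(\sqrt m\log^2m)$.

## 5 A lower bound on the depth

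In this section we show that the exponent in Theorem 1 is optimal. Suppose some faces of a triangulation, each with $r$ vertices, are *marked*, and the vertices of each marked face are ordered. A *hybrid* of $(u_1,\dots,u_r)$ and $(v_1,\dots,v_r)$ is an $r$-element set $\{w_1,\dots,w_r\}$ with $w_i\in\{u_i,v_i\}$. The marked faces form a *fooling family* if any two of them have a hybrid that is an unmarked face.

**Proposition 6.** *For every $d\ge3$ and integer $t\ge2$, the cube $[0,1]^d$ has a triangulation with $O(t^{d-1})$ simplices and a fooling family of $t^{d-2}$ faces with $d-1$ vertices each.*

The construction is given in Section B. The marked faces correspond to the root-to-leaf paths of a $t$-ary tree, and the hybrids replace one node of a path by a sibling.

We turn marked faces into conflicts by *stellar subdivision*. This operation puts a new vertex in the relative interior of a face $C$, where $|C|\ge2$, and cuts each simplex containing $C$ into $|C|$ simplices. It destroys exactly those old faces that contain $C$. Since a simplex has only $O(1)$ faces, we obtain the following.

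**Observation 1.** *Subdivide, one after another, any family of faces with $r\ge2$ vertices each. These faces become infeasible, all other faces with $r$ vertices remain feasible, and the number of simplices grows by a factor $O(1)$.*

**Theorem 2.** *For every $d\ge3$ there is a $c_d>0$ such that, for all sufficiently large $m$, the cube $[0,1]^d$ has a simplicial partition with at most $m$ simplices and the following property. For every $k$, every $k$-way branching scheme has depth at least*

$$c_d\,(d-1)^{-k}\,m^{1-1/(d-1)}.$$

*Proof.* Apply Observation 1 to the marked faces of Proposition 6, choosing $t=\Theta(m^{1/(d-1)})$ so that at most $m$ simplices result. Consider a level $(A_1,\dots,A_{k'})$ with $k'\le k$. For each marked tuple $(u_1,\dots,u_{d-1})$ that it excludes, choose a map $\varphi\colon[k']\to[d-1]$ with $u_{\varphi(i)}\in A_i$ for all $i$.

If two marked tuples had the same map, the level would exclude all their hybrids, one of which is feasible. Hence a level excludes at most $(d-1)^k$ of the $t^{d-2}$ marked sets. ∎

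## 6 Branching schemes with many alternatives

Theorem 2 leaves room for smaller schemes whose levels have logarithmically many parts. In this section we show that such schemes exist for $d\ge4$, and that still more parts per level do not improve the exponent. Put $\kappa=\lceil d/2\rceil\ge2$. The next statement is derived from (3) in Section C.

**Proposition 7.** *Every nonempty $U\subseteq V$ has $O(\min\{|U|^\kappa,m\})$ feasible subsets.*

**Theorem 3.** *Let $d\ge3$.*

i) *Every polyhedral partition as in Theorem 1 has an $O(\log m)$-way scheme of depth $O(m^{1-1/\kappa}\log m)$, computable in expected polynomial time.*

ii) *For all sufficiently large $m$, the cube $[0,1]^d$ has a simplicial partition with at most $m$ simplices on which every branching scheme has size $\Omega(m^{1-1/\kappa})$.*

*Proof.* i) Start with $U_1=V$. If $U_i\ne\emptyset$, then by Proposition 7 there is a number $D_i\ge1$ with

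$$D_i=O\big(1+\min\{|U_i|^{\kappa-1},\,m/|U_i|\}\big)$$

such that at least half of the vertices of $U_i$ lie in at most $D_i$ feasible subsets of $U_i$. Let $V_i$ be the set of these vertices, and put $U_{i+1}=U_i\setminus V_i$. Summing geometric series on both sides of $|U_i|=m^{1/\kappa}$ gives $\sum_iD_i=O(m^{1-1/\kappa})$.

Each minimal infeasible set lies in $U_i$ and meets $V_i$ for some $i$. Fix $i$ and a size $r$. By Proposition 1, it suffices to show that these $r$-sets have cost $O(D_i)$, using levels with $O(\log m)$ parts.

Choose $b$ with $2D_i\le2^b<4D_i$, and take independent uniformly random maps $\chi\colon U_i\to[r]$ and $g\colon U_i\to\mathbb F_2^b$. A *transversal* is a set $Z=\{u_1,\dots,u_{r-1}\}\subseteq U_i$ with $\chi(u_j)=j$, and its *sum* is $\sum_jg(u_j)$. The first part of our level is

$$A_0=\{v\in V_i:\ \chi(v)=r,\text{ and }Z\cup\{v\}\text{ is infeasible for every transversal }Z\text{ of sum }0\}.$$

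Every $S\in\mathcal S$ that contains a transversal of sum $0$ misses $A_0$. Call the other members of $\mathcal S$ *ordinary*.

Fix a constant $w$ with $2^w\ge2s^d$. An ordinary $S$ contains at most $s^d$ transversals, so a random linear map $\psi\colon\mathbb F_2^b\to\mathbb F_2^w$ is nonzero on all their sums with probability at least $1/2$. By repeated sampling we can therefore find $\lceil\log_2m\rceil+1$ linear maps such that, for each ordinary $S$, one of them has this property.

For each of these maps $\psi$, and each tuple $T=(T_1,\dots,T_{r-1})$ of subsets of $\mathbb F_2^w$ with $0\notin T_1+\dots+T_{r-1}$, add the part

$$A_{\psi,T}=\{u\in U_i:\ \chi(u)<r,\ \psi(g(u))\notin T_{\chi(u)}\}.$$

An ordinary $S$ misses the part given by a suitable $\psi$ and $T_j=\psi(g(S\cap\chi^{-1}(j)))$. So we have a level with $O(\log m)$ parts. Every transversal of sum $0$ meets all the parts $A_{\psi,T}$.

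Let $C=\{c_1,\dots,c_r\}\subseteq U_i$ be infeasible, with $c_r\in V_i$. With probability $r^{-r}2^{-b}$, we have $\chi(c_j)=j$ for all $j$ and $C\setminus\{c_r\}$ has sum $0$. There are at most $D_i$ transversals $Z$ for which $Z\cup\{c_r\}$ is feasible, and all of them differ from $C\setminus\{c_r\}$. Given $\chi$, the sums of two distinct transversals are independent and uniform. Hence $c_r\in A_0$ with conditional probability at least $1-D_i2^{-b}\ge1/2$. Thus $C$ is excluded with probability at least $r^{-r}/(8D_i)$.

ii) Fix a triangulation of the cube and $\kappa$ disjoint edges of one of its simplices; they exist because $2\kappa\le d+1$. Split each of these edges into a path with $t$ vertices. The resulting triangulation has $O(t^\kappa)$ simplices, and each of the $t^\kappa$ sets with one vertex on every path is a face. By Observation 1, we can make an arbitrary subfamily of these sets infeasible and keep the others feasible, still with $O(t^\kappa)$ simplices.

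The subfamily can be recovered from any branching scheme. It suffices to record, for each part, its intersection with the $\kappa t$ path vertices and whether it is the last part of its level. If all $2^{t^\kappa}$ partitions had schemes of size at most $N$, then $2^{N(\kappa t+1)+1}\ge2^{t^\kappa}$. Hence $N=\Omega(t^{\kappa-1})$. Take $t=\Theta(m^{1/\kappa})$. ∎

**Remark 1.** A GIB formulation with $q$ colors and $K$ bicliques defines a scheme with one level of $q$ parts and $K$ levels of two parts. So Theorem 3 ii) bounds its number of binary variables from below, however the coloring and the cover are chosen.

**Remark 2.** For $d\ge4$ we have $\kappa<d-1$. Theorem 2 then shows that $\Omega(\log m)$ parts in some level are necessary to reach the depth in Theorem 3 i).

## 7 Conclusions

We have determined the worst-case size of branching schemes in every dimension $d\ge3$, up to a factor $O(\log^2m)$. The exponent is $1-1/(d-1)$ for any fixed number $k\ge d+1$ of alternatives, and it is attained by an ideal formulation. Without a restriction on the number of alternatives it is $1-1/\lceil d/2\rceil$.

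The lower bounds concern branching schemes on the given partition, not arbitrary MILP formulations. Our constants are large, and we make no claim about solver performance. Closing the logarithmic gaps is left for future work. The levels in Theorem 3 are not disjoint, and we do not know whether its exponent can be attained by an ideal formulation without auxiliary continuous variables when $d\ge4$.

# Appendix

## A Supplementary materials for Section 4

### A.1 Proof of Proposition 2

i) Let $X\subseteq\operatorname{vert}(P')$ for a cell $P'$. The face $P\cap P'$ of $P'$ contains a relative interior point of $\operatorname{conv}X$, so the points of $X$ are among its vertices. It is also a face of $P$.

ii) Suppose a minimal infeasible set $C$ is affinely dependent. The signs of an affine dependence give disjoint nonempty sets $X,Y\subset C$ whose convex hulls have a common relative interior point. Both $X$ and $C\setminus X$ are feasible. A cell whose vertex set contains $C\setminus X$ contains that point, so by i) its vertex set also contains $X$. This contradicts the infeasibility of $C$.

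iii) Two cells containing the set meet in a common facet, so they lie on opposite sides of the hyperplane spanned by the set. Three cells cannot do so pairwise.

iv) Let $\phi\colon\mathbb R^d\to\mathbb R^3$ be an affine surjection with $\phi^{-1}(0)=\operatorname{aff}\sigma$, and let $y$ be the barycenter of $\sigma$. For the cells $P$ containing $\sigma$, the cones $\mathbb R_+(P-y)$ have disjoint interiors and contain the linear space parallel to $\operatorname{aff}\sigma$. Hence the three-dimensional convex cones $K_P=\mathbb R_+\phi(P)$ have disjoint interiors.

A vertex $v$ for which $\sigma\cup\{v\}$ is infeasible is isolated in our graph. Divide the other vertices into classes according to the set $\mathbb R_+\phi(v)$. If $u$ and $v$ are in one class, then $\operatorname{conv}(\sigma\cup\{u\})$ and $\operatorname{conv}(\sigma\cup\{v\})$ have a common relative interior point. By i), each class lies in one cell, and so has at most $s$ vertices.

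Represent each nonzero class by its point on the unit sphere. Represent each cell $P\supseteq\sigma$ by a generic point of the sphere in the interior of $K_P$, and join it by shortest arcs to the classes of its vertices. This draws the incidence graph of cells and nonzero classes without crossings.

Now take any $N$ nonzero classes. By Euler's formula, at most $2N$ cells are incident with three or more of them. The cells incident with exactly two of them account for at most $3N$ pairs. So $O(N)$ pairs of these classes share a cell. Since every class, including the zero class, has at most $s$ vertices, each vertex set $W$ spans $O(|W|)$ edges. This implies bounded degeneracy. ∎

### A.2 Proof of Proposition 4

Delete the vertices of degree greater than $D$ from the ground set and from all members. Put $\eta=1/(100s^2)$. For each *scale* $z=2^i\sqrt D$, where $0\le i\le\lceil\log_2\sqrt D\rceil$, we define random sets $A',B'$ by independent trials.

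- If $i=0$, put each vertex into $A'$ with probability $\eta/\sqrt D$, and into $B'$ with probability $\eta/\sqrt D$.
- If $i\ge1$, select each ordered pair of distinct vertices of degree greater than $z/2$ with probability $\eta/D$. Put its first vertex into $A'$ and its second into $B'$.

The first two parts are $A'\setminus B'$ and $B'\setminus A'$. For quadruples we also take a set $Y$ containing each vertex independently with probability $\eta$, and use $Y\setminus(A'\cup B')$ as a third part. The last part consists of the vertices that lie in no earlier part and in no member of $\mathcal F$ meeting all earlier parts. The result is a disjoint level.

Let $R=\{a,b,v\}$ or $R=\{a,b,c,v\}$ be a set to be excluded, labeled so that $\{a,b\}$ has the largest degree among its pairs. Use the smallest scale $z\ge\deg_{\mathcal F}(\{a,b\})$. Condition on the success of the trials putting $a$ into $A'$ and $b$ into $B'$ if $i=0$, and of the trial for $(a,b)$ if $i\ge1$. For a quadruple, also condition on $c\in Y$. The conditioning event has probability at least $\eta^3/D$.

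Let $X$ be the set of vertices put into $A'\cup B'$ by the remaining trials. The degrees of the pairs containing a given vertex sum to at most $sD$, so the vertex lies in at most $4sD/z$ ordered pairs of degree greater than $z/2$. Since $z^2\ge D$, at every scale we have, for distinct $u,u'$,

$$\Pr(u\in X)\le\frac{4s\eta}z,\qquad\Pr(u,u'\in X)\le\frac{2\eta}D+\Big(\frac{4s\eta}z\Big)^2\le\frac{3\eta}D.$$

Consider the following bad events.

1. The set $X$ meets $R$. This has probability at most $16s\eta$.
2. A member containing $v$ contains two vertices of $X$. There are at most $D$ members containing $v$, so this has probability at most $3s^2\eta$.
3. A member containing $\{a,v\}$ or $\{b,v\}$ meets $X$. There are at most $2z$ such members, so this has probability at most $8s^2\eta$.
4. For a quadruple, either $v\in Y$ or a member containing $\{a,b,v\}$ meets $Y\setminus\{c\}$. This has probability at most $(2s+1)\eta$.

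These probabilities sum to less than $1/2$. Suppose no bad event occurs. Then $a$, $b$ and, if present, $c$ lie in their respective parts, and $v$ lies in none of those parts.

A member containing $v$ and meeting the first two parts contains two distinct vertices of $X\cup\{a,b\}$. As events 2 and 3 fail, these are $a$ and $b$. If the member also meets the third part in the case of a quadruple, it contains $c$, as event 4 fails. So a member containing $v$ and meeting all earlier parts would contain $R$, which is impossible. Hence $v$ lies in the last part, and $R$ is excluded.

Choosing one of the $O(\log D)$ scales uniformly gives cost $O(D\log D)$. ∎

### A.3 Proof of Proposition 5

Let $(\lambda,z)$ satisfy the linear relaxation of (2), and fix a level $\ell$. For every nonempty set $J$ of indices of its parts,

$$\sum_{j\in J}z_j^\ell\le1-\sum_{v\in\bigcap_{j\in J}A_j^\ell}\lambda_v.$$

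For $|J|=1$ this is a constraint of (2), and otherwise the intersection is empty. These are the Hall conditions for transporting the supplies $\lambda_v$ to the demands $z_j^\ell$ along the pairs $(v,j)$ with $v\notin A_j^\ell$. Hence $z^\ell=\sum_v\lambda_vz^{\ell,v}$, where $z^{\ell,v}$ is a probability vector supported on $\{j:v\notin A^\ell_j\}$.

Choose $v$ according to $\lambda$, and then choose an index for every level $\ell$ according to $z^{\ell,v}$. The corresponding unit vectors form a random integral solution of (2) with expectation $(\lambda,z)$. So the relaxation is the convex hull of its integral points. ∎

## B Supplementary materials for Section 5

We write $*$ for the join and $|K|$ for the number of maximal simplices of a complex $K$. We use two standard facts (De Loera, Rambau and Santos 2010, Sections 4.3 and 4.5).

**(T1)** A triangulation of a polytope extends to its convex hull with an outside point, by joining the point to all boundary facets visible from it. This is called *placing* the point.

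**(T2)** A finite set of $n$-simplices in an $n$-polytope is a triangulation of it provided two conditions hold. First, each facet of a simplex that is not in the boundary of the polytope is a facet of exactly two of the simplices, and these lie on opposite sides of it. Second, some point lying on no facet belongs to exactly one simplex.

In particular, a triangulation remains one when its interior vertices are slightly perturbed.

### B.1 Lenses

Regard the last coordinate of $\mathbb R^n$ as vertical, and let $\pi$ be the projection to the horizontal hyperplane. Let $\beta$ be an $(n-1)$-simplex in that hyperplane. A *surface* over $\beta$ is a simplicial complex with boundary complex $\partial\beta$ that $\pi$ maps isomorphically onto a triangulation of $\beta$. Let $p^+$ and $p^-$ lie above and below a relative interior point of $\beta$.

An *$n$-lens* with *base* $\beta$ is a pair $(K,B)$ such that:

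- $K$ triangulates the bipyramid $\operatorname{conv}(\beta\cup\{p^+,p^-\})$, and its boundary complex consists of the two surfaces $B^\pm=p^\pm*\partial\beta$;
- $B$ is a subcomplex of $K$ and a surface over $\beta$.

**Proposition B.1.** *For $n\ge3$ and $t\ge2$ there is an $n$-lens $(L,M)$ with $|L|=O(t^2)$ and $|M|=O(t)$, with distinct interior vertices $x,a_1,\dots,a_t$ and interior $(n-2)$-faces $\gamma_1,\dots,\gamma_t$, such that:*

i) *each $a_j*\gamma_i$ is a face of $L$, and no simplex contains two of the $\gamma_i$;*

ii) *$a_i*\gamma_i$ and $x*\gamma_i$ are maximal simplices of $M$;*

iii) *some hyperplane through $\gamma_i$ strictly separates $a_i$ from $x,a_{i+1},\dots,a_t$.*

*For $n=3$, the triangulation $L$ has a fooling family of $t$ edges of $M$ with interior endpoints.*

*Proof.* In $\mathbb R\times\mathbb R\times\mathbb R^{n-3}\times\mathbb R$ put

$$a_j=(1,j/t,0,j/t),\qquad c_j=(0,j/t,0,0)\qquad(0\le j\le t),\qquad x=(-1,1/2,0,0).$$

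The tetrahedron $T=a_0a_tc_0c_t$ projects onto a square. Let $T^+$ and $T^-$ be its upper and lower pairs of triangles, and $g$ its centroid. Let $\Sigma$ be the boundary complex of the cross-polytope with vertices $g\pm e$, where $e$ runs over the unit vectors of the factor $\mathbb R^{n-3}$. For $n=3$ let $\Sigma=\{\emptyset\}$.

Then $T*\Sigma$ triangulates a convex polytope $P$ with upper boundary $T^+*\Sigma$ and lower boundary $T^-*\Sigma$. These two complexes have the same boundary, and each projects to a triangulation of $\pi(P)$.

Choose a horizontal simplex $\beta$ with $\pi(P)$ and $x$ in its relative interior. Starting from $\pi(P)$, place $x$ and then the vertices of $\beta$. In the added simplices, lift each vertex of $\pi(P)$ to the corresponding vertex of $P$, and call the resulting complex $N$. Then $G^\pm=N\cup(T^\pm*\Sigma)$ are surfaces over $\beta$.

Take $p^\pm$ far above and below $\pi(g)$. The simplices of $p^\pm*G^\pm$ approach the vertical prisms above $G^+$ and below $G^-$. By (T2), they and $T*\Sigma$ triangulate the bipyramid. So far the construction does not depend on $t$.

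Split the edges $a_0a_t$ and $c_0c_t$ at the points $a_j$ and $c_j$. This gives $L$, with $O(t^2)$ simplices. The triangles $a_{i-1}a_ic_{i-1}$ and $a_ic_{i-1}c_i$, $i\in[t]$, form a strip $Z$ that projects to a triangulation of the square. Let $M$ be the union of $Z*\Sigma$ and the subdivided complex $N$. It is a surface. No simplex of $N$ contains both split edges, since their projections are parallel. Hence $|M|=O(t)$.

Fix a maximal simplex $\tau$ of $\Sigma$ and put $\gamma_i=c_{i-1}c_i*\tau$. Property i) holds because the subdivided $T$ is the join of the two paths, and the points $c_j$ are collinear. Property ii) holds because $x$ sees the facet $\pi(c_0c_t*\tau)$ when it is placed.

For iii), let $u$ and $z$ denote the first and last coordinates. Take the hyperplane spanned by $\tau$ and the plane $tz=(i+\frac12)u$ of $\operatorname{aff}T$. The function $tz-(i+\frac12)u$ equals $j-i-\frac12$ at $a_j$ and is positive at $x\in\operatorname{aff}T$.

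For $n=3$, mark the edges $(a_i,c_i)$, $i\in[t]$. For $i\ne j$, the hybrid $\{a_j,c_i\}$ is an unmarked edge. ∎

### B.2 Inserting a lens of lower dimension

**Proposition B.2.** *Let $(L,M)$ be an $n$-lens with $n\ge 4$, and let $\gamma$ be an interior $(n-2)$-face contained in $l$ maximal simplices of $L$. Let $a*\gamma$ and $x*\gamma$ be maximal simplices of $M$. Suppose a hyperplane through $\gamma$ strictly separates $a$ from a set $X\ni x$ of vertices of the link of $\gamma$. Then every $(n-1)$-lens has an affine copy $(K,B)$ with base $\gamma$, all of whose other vertices are new, and there is an $n$-lens $(L',M')$ such that:*

i) *$L'$ arises from $L$ by replacing the $l$ simplices containing $\gamma$ with at most $2|K|+l\max\{|B|,n\}$ simplices;*

ii) *$L'$ contains $a*K$, all $y*B$ with $y\in X$, and every face of $L$ not containing $\gamma$;*

iii) *$M'$ arises from $M$ by replacing $a*\gamma$ and $x*\gamma$ with $a*B$ and $x*B$.*

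*Proof.* Rotate the separating hyperplane $H$ slightly about $\gamma$ so that it contains no vertex of the link. The link is a cycle $z_1,\dots,z_l$ winding once around $\operatorname{aff}\gamma$; indices are taken modulo $l$. Number it so that $z_1,\dots,z_k$ are the vertices on the side of $H$ containing $X$, and let $a=z_h$, where $k<h\le l$.

Choose a vector $e$ parallel to $H$ that, modulo $\operatorname{aff}\gamma$, points into the sector between $z_l$ and $z_1$. Embed the $(n-1)$-lens in $H$, sending its base to $\gamma$ and its vertical unit vector to $\varepsilon e$, for a small $\varepsilon>0$. As $\varepsilon\to0$, its vertices outside the base tend to relative interior points of $\gamma$. So they are new and lie inside the bipyramid of $L$.

Assign to the edge $z_jz_{j+1}$ the surface

$$B_j=\begin{cases}B,&1\le j<k,\\ B^-,&k\le j<h,\\ B^+,&h\le j\le l.\end{cases}$$

Let $K_j$ consist of the maximal simplices of $K$ between $B_{j-1}$ and $B_j$. Replace the simplices containing $\gamma$ by those of

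$$z_jz_{j+1}*B_j\qquad\text{and}\qquad z_j*K_j\qquad(j\in[l]).$$

Thus $z_1$ is joined to the part of $K$ above $B$, the vertex $z_k$ to the part below $B$, and $a$ to all of $K$. We verify (T2). The new simplices have three kinds of facets.

*A maximal simplex of $K$.* It is joined to $a$ and to exactly one of $z_1,\dots,z_k$. These two vertices are on opposite sides of $H$.

*A facet containing an edge $z_jz_{j+1}$.* At $\varepsilon=0$, the complex $z_jz_{j+1}*B_j$ triangulates the removed simplex $z_jz_{j+1}*\gamma$ and leaves $z_jz_{j+1}*\partial\gamma$ unsubdivided. The conditions on these facets hold at $\varepsilon=0$, and hence for small $\varepsilon$.

*A facet $z_j*F$, where $F$ is an $(n-2)$-face of $K$.* The two neighbors of $z_j$ in the cycle lie on opposite sides of $\operatorname{aff}(z_j*\gamma)$. Let $z^+$ be the one on the side to which $e$ points, and $z^-$ the other. Then $z^+=z_{j-1}$ for $j\le k$, and $z^+=z_{j+1}$ for $j>k$. In both cases the surface assigned to $z_jz^+$ lies weakly above the surface assigned to $z_jz^-$.

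If $F$ belongs to neither surface, it separates two simplices of $K_j$, and the condition holds. Otherwise $F$ is not vertical, and $z_j*F$ lies in exactly two new simplices. The extra vertex of the first is $z^+$ if $F$ belongs to the upper surface, and otherwise it is the extra vertex of the simplex of $K_j$ directly above $F$. The second is described symmetrically. Since $\operatorname{aff}(z_j*F)$ tends to $\operatorname{aff}(z_j*\gamma)$ as $\varepsilon\to 0$, the first simplex lies on the side to which $e$ points, and the second on the opposite side.

Finally, a generic point of a removed simplex is covered exactly once for small $\varepsilon$, because the simplices $z_j*K_j$ collapse into $z_j*\gamma$. So $L'$ is a triangulation with the same boundary as $L$. Properties i) and ii) follow from the list of new simplices. At $\varepsilon=0$ the complex $M'$ in iii) subdivides $M$ without changing its boundary, so it is a surface for small $\varepsilon$. ∎

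### B.3 Proof of Proposition 6

We show by induction on $n\ge3$ that there is an $n$-lens $(K,B)$ with $|K|=O(t^{n-1})$ and $|B|=O(t^{n-2})$, in which $K$ has a fooling family of $t^{n-2}$ faces of $B$. Each marked face will have $n-1$ vertices, none of them a vertex of the base. The case $n=3$ is part of Proposition B.1.

For $n\ge4$, start with the $n$-lens $(L,M)$ of Proposition B.1. For $i=1,\dots,t$, use Proposition B.2 to insert a copy $(K^i,B^i)$ of the $(n-1)$-lens at $\gamma_i$, with $a=a_i$ and $X=\{x,a_{i+1},\dots,a_t\}$. No simplex of $L$ contains two of the $\gamma_i$, so an insertion leaves the simplices around the other $\gamma_j$ unchanged. For the same reason, the numbers $l$ sum to at most $|L|=O(t^2)$.

The resulting triangulation has

$$O(t^2)+t\cdot O(t^{n-2})+O(t^2)\cdot O(t^{n-3})=O(t^{n-1})$$

maximal simplices, and its surface has $O(t)+2t\cdot O(t^{n-3})=O(t^{n-2})$.

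Mark the tuples $(a_i,C)$, where $C$ is marked in the $i$th copy. These are $t^{n-2}$ faces of the new surface. The vertices of $C$ belong to the $i$th copy only. Consider two marked tuples.

- For $(a_i,C)$ and $(a_i,C')$, let $F$ be an unmarked face of $K^i$ that is a hybrid of $C$ and $C'$. Then $\{a_i\}\cup F$ is an unmarked hybrid, and it is a face of $a_i*K^i$.
- For $(a_i,C)$ and $(a_j,C')$ with $i<j$, the set $\{a_j\}\cup C$ is an unmarked hybrid, and it is a face of $a_j*B^i$.

This completes the induction. Put an affine copy of the $d$-lens in the interior of the cube, and place the vertices of the cube. The boundary of the lens has only $d+2$ vertices, so this adds $O(1)$ simplices. ∎

## C Supplementary materials for Section 6

*Proof of Proposition 7.* There are at most $2^sm$ feasible sets in total. For the other bound, apply (3) to the $q$-skeleta for $q=\kappa,\dots,d$. This shows that a geometric simplicial complex in $\mathbb R^d$ with at most $|U|$ vertices has $O(|U|^\kappa)$ faces.

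For each nonempty, affinely independent, feasible $X\subseteq U$, fix a cell $P_X$ with $X\subseteq\operatorname{vert}(P_X)$. Choose $W\subseteq U$ uniformly at random, and *keep* $X$ if $W\cap\operatorname{vert}(P_X)=X$. Each $X$ is kept with probability at least $2^{-s}$.

The kept sets and their subsets form a geometric simplicial complex. Indeed, let $Y\subseteq X$ and $Y'\subseteq X'$ with $X,X'$ kept, and suppose the convex hulls of $Y$ and $Y'$ have a common relative interior point. Proposition 2 i) gives $Y'\subseteq W\cap\operatorname{vert}(P_X)=X$. Since $X$ is affinely independent, $Y=Y'$. Taking expectations, we see that $U$ has $O(|U|^\kappa)$ affinely independent feasible subsets.

Finally, let $F\subseteq U$ be any nonempty feasible set, and $X$ a maximal affinely independent subset of it. Then $\operatorname{relint}\operatorname{conv}X\subseteq\operatorname{relint}\operatorname{conv}F$, so $F\subseteq\operatorname{vert}(P_X)$ by Proposition 2 i). Each $X$ therefore accounts for at most $2^s$ feasible sets. ∎
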